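\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,xcolor,mdframed}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=violet]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\DC}{\textsf{Decentralized Coloring}}
\newcommand{\PDC}{\textsf{Persistent Decentralized Coloring}}
\newcommand{\free}{\mathrm{free}}
\newcommand{\later}{\mathrm{later}}
\newcommand{\inflow}{\mathrm{in}}

\title{A Random Start Does Not Protect Decentralized\\
$(\Delta{+}1)$-Coloring from an Adversarial Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the decentralized coloring algorithm of Bhartia et al., a vertex that
shares its color with a neighbor redraws it uniformly from $\Delta+1$ colors.
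If such vertices are selected in random order, $O(n\log\Delta)$ expected
recolorings are known to suffice. Chakrabarty and de Supinski left open the
case of a random initial coloring and an adversarial order. We show that the
$O(n\Delta)$ upper bound for this case cannot be improved: for large $\Delta$
and every $n\ge2\Delta$, there is a graph on which an adaptive adversary
forces $\Omega(n\Delta)$ expected recolorings. Once
$n\ge C\Delta\log\log\Delta$ for a constant $C$, a priority list fixed in
advance can do the same. For even $\Delta$ and $n\ge4\Delta^2$, this already
happens on a power of a path with its natural order. In contrast, the
persistent variant of the algorithm needs only $O(n\log\Delta)$ expected
recolorings from a random start, on every graph and under every order.
\end{abstract}

\section{Introduction}

Every graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$ has a
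proper coloring with $D:=\Delta+1$ colors. One can be found even if each vertex
learns nothing about its neighbors except whether it is \emph{conflicted},
that is, whether one of them has its color. This is the position of a wireless
access point that can sense interference on its own channel only. Bhartia et
al.~\cite{iq} proposed the following algorithm for this setting.

\begin{mdframed}[backgroundcolor=gray!20,linecolor=white]
\noindent\underline{\DC}
\begin{enumerate}
\item Give the vertices independent uniform colors from $\{1,\dots,D\}$. Call
this coloring $\chi_0$.
\item If some vertex is conflicted, select a conflicted vertex $v$. Otherwise,
stop.
\item Redraw the color of $v$ uniformly from $\{1,\dots,D\}$, and return to
Step~2.
\end{enumerate}
\end{mdframed}

Chakrabarty and de Supinski~\cite{cds} introduced \PDC, in which the selected
vertex repeats the draw of Step~3 until it is no longer conflicted. For both
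algorithms, the cost is the total number $T$ of draws in Step~3, called
\emph{recolorings}. Step~1 as written is a \emph{random start}, while an
\emph{adversarial start} allows any $\chi_0$. In a \emph{random order}, Step~2
selects a uniformly random conflicted vertex. In an \emph{adversarial order},
the selection may depend on the whole history.

\begin{Example}\label{ex:clique}
On the clique $K_{\Delta+1}$, a color that has been drawn never disappears, and
both algorithms stop exactly when all $D$ colors have been drawn~\cite{cds}.
So, by the coupon collector bound, a disjoint union of such cliques costs
$\Theta(n\log\Delta)$ expected recolorings from a random start, whatever the
order.
\end{Example}

Both algorithms need $O(n\Delta)$ expected recolorings for any start and
order~\cite{cds}. Bertschinger et al.~\cite{blm} proved the conjecture
of~\cite{cds} that \DC{} needs only $O(n\log\Delta)$ in a random order, and
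their bound holds from any start. To our knowledge, the only lower bound that
beats Example~\ref{ex:clique} is the $\Omega(n\Delta)$ bound of~\cite{cds}. It
relies on an initial coloring in which half of the vertices each see $\Delta$
different colors, which is far from what a random start produces. The case of a
random start and an adversarial order is raised at the end of~\cite{cds}, and
the results above leave it between $\Omega(n\log\Delta)$ and $O(n\Delta)$ for
both algorithms.

We settle this case, and the two algorithms land at opposite ends. Our first
result is that the $O(n\Delta)$ bound for \DC{} is tight.

\begin{restatable}{theorem}{thmadaptive}\label{thm:adaptive}
Let $\Delta$ be sufficiently large. On $K_{\Delta,\Delta}$, there is an
adversarial order under which \DC{} needs $\Omega(\Delta^2)$ expected
recolorings from a random start. Hence, for every $n\ge2\Delta$, the worst case
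over graphs and orders is $\Theta(n\Delta)$.
\end{restatable}

On the same graph, a random order needs only $O(\Delta)$ expected
recolorings~\cite[Proposition~2.5]{blm}.

The adversary of Theorem~\ref{thm:adaptive} inspects all the colors. Our next
two results use a far weaker one. A \emph{priority order} ranks the vertices
before any color is drawn, and always selects the highest conflicted vertex.
Consider first access points spaced evenly along a road. Let $P_n^k$ be the
graph on $\{1,\dots,n\}$ in which $x$ and $y$ are adjacent iff
$0<|x-y|\le k$. For this graph we can also measure the benefit of spare colors.

\begin{restatable}{theorem}{thmline}\label{thm:line}
Let $\Delta=2k$, $1\le s\le\Delta$ and $n\ge4\Delta^2/s$. Run \DC{} on $P_n^k$
with $\Delta+s$ colors from a random start, always selecting the conflicted
vertex of largest index. The expected number of recolorings is
$\Theta(n\Delta/s)$.
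\end{restatable}

Thus, on long paths, it takes $\Omega(\Delta/\log\Delta)$ spare colors to
recover what a random order gives for free. With $\Delta+1$ colors, however,
Theorem~\ref{thm:line} needs order $\Delta^2$ vertices. A different
construction brings this down to almost linear.

\begin{restatable}{theorem}{thmfunnel}\label{thm:funnel}
There are absolute constants $c,C>0$ such that for all $\Delta\ge C$,
$0<\varepsilon<1$ and $n\ge C\Delta\log(2/\varepsilon)$, there are an
$n$-vertex graph of maximum degree $\Delta$ and a priority order for which
\DC{} needs at least $c\,n\Delta^{1-\varepsilon}$ expected recolorings from a
random start. In particular, taking $\varepsilon=1/\log\Delta$ gives
$\Omega(n\Delta)$ whenever $n\ge2C\Delta\log\log\Delta$.
\end{restatable}

Our last result shows that the persistent algorithm has no such examples. It
removes the random order assumption from the $O(n\log\Delta)$ bound
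of~\cite{cds}.

\begin{restatable}{theorem}{thmpersistent}\label{thm:persistent}
On every graph with $\Delta\ge2$ and under every adversarial order, \PDC{}
needs $O(n\log\Delta)$ expected recolorings from a random start.
\end{restatable}

Table~\ref{tab} shows the resulting picture. Each algorithm owes its speed to
just one of the first two steps: the original to the random order, and the
persistent one to the random start.

\begin{table}[ht]
\centering
\begin{tabular}{ll|ll}
Start & Order & Original & Persistent\\\hline
random & random & $\Theta(n\log\Delta)$ \cite{blm} & $\Theta(n\log\Delta)$ \cite{cds}\\
adversarial & random & $\Theta(n\log\Delta)$ \cite{blm} & $\Theta(n\Delta)$ \cite{cds}\\
random & adversarial & $\Theta(n\Delta)$ (Theorem~\ref{thm:adaptive})
  & $\Theta(n\log\Delta)$ (Theorem~\ref{thm:persistent})\\
adversarial & adversarial & $\Theta(n\Delta)$ \cite{cds} & $\Theta(n\Delta)$ \cite{cds}
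\end{tabular}
\caption{Worst-case expected recolorings, for large $\Delta$ and $n\ge2\Delta$.}
\label{tab}
\end{table}

\begin{Remark}
Our $\Omega(n\Delta)$ bounds are not caused by rare long runs. From any coloring
and under any order, at most $nD$ recolorings remain in
expectation~\cite[Section~3]{cds}. So $\E[T]\le t+nD\Pr[T>t]$ for every
integer $t\ge0$, and $T=\Omega(n\Delta)$ holds with constant probability.
\end{Remark}

For priority orders on the densest graphs, a gap remains. We believe that the
$\log\log\Delta$ in Theorem~\ref{thm:funnel} is needed, but we have no proof.

\begin{Conjecture}\label{conj}
If $n=o(\Delta\log\log\Delta)$, then \DC{} needs $o(n\Delta)$ expected
recolorings from a random start under every priority order.
\end{Conjecture}

\section{Decentralized Coloring with Random Start and Adversarial Order}

We write $\Gamma(v)$ for the set of neighbors of $v$, and $\log$ for the
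base-$2$ logarithm. Like~\cite{iq,cds,blm}, we use potential functions together
with a standard stopping lemma.

\begin{lemma}\label{lem:stop}
Let $(Y_t)$ be a bounded process and $\tau$ a stopping time with
$\E[\tau]<\infty$. Suppose that whenever $t<\tau$, the expectation of
$Y_{t+1}-Y_t$ given the history is at most $\gamma\in\mathbb R$. Then
$\E[Y_\tau-Y_0]\le\gamma\,\E[\tau]$.
\end{lemma}
\begin{proof}
Take expectations in
$Y_\tau-Y_0=\sum_{t\ge0}(Y_{t+1}-Y_t)\mathbf 1_{\{t<\tau\}}$. The sum is
dominated by a constant times $\tau$, so this may be done term by term.
\end{proof}

Let us recall the upper bound of~\cite{iq}, here with $q=\Delta+s$ colors. A
recoloring removes at least one monochromatic edge and creates at most
$\Delta/q$ in expectation. Apply Lemma~\ref{lem:stop} to the number of such
edges, with $\gamma=-s/q$ and $\tau=\min(T,t)$, and let $t\to\infty$. This
shows that $\E[T]$ is finite for every start and order. A random start has
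$|E|/q$ monochromatic edges in expectation, so in that case every order
satisfies
\begin{equation}\label{eq:upper}
\E[T]\le|E|/s\le n\Delta/(2s).
\end{equation}
It therefore remains to prove lower bounds. We begin with the strongest
adversary.

\thmadaptive*

Call the two sides \emph{left} and \emph{right}, and let $l_c$ and $r_c$ count
the vertices of color $c$ on each. A color is \emph{shared} if it appears on
both sides, and \emph{private} to a side if it appears on that side only.
Define
\[
M=\sum_{c\text{ shared}}(l_c+r_c-1),\qquad
X=\sum_{c\text{ shared}}(l_c+r_c-2),\qquad
P=\sum_{c\text{ private}}(l_c+r_c-1)^2 .
\]
The coloring is proper iff $M=0$. In fact, $2\Delta-M$ is the number of
monochromatic components, which is the potential of~\cite{cds}. The adversary
will keep $X$ small, so that most conflicts are isolated edges. Then $M$ moves
like an almost unbiased random walk, which needs quadratic time to travel a
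linear distance.

\begin{proof}
Let $\mu=\lfloor D/20\rfloor$. Under $\chi_0$, a given color is private to a
given side with probability $e^{-1}(1-e^{-1})+o(1)>0.23$. It has $l_c=r_c=1$
with probability $e^{-2}+o(1)>0.13$. By the bounded differences inequality,
with probability $1-o(1)$ each side has at least $D/5$ private colors, and at
least $\mu$ colors have $l_c=r_c=1$. Assume this holds. Call the initially
private colors of a side its \emph{home} colors.

\medskip\noindent\emph{Phase 1.}
The adversary sets aside $\mu$ colors with $l_c=r_c=1$. It takes each conflicted
left vertex of any other color, and selects it repeatedly until it is
unconflicted. At the end, $M=\mu$ and $X=0$. The new colors are independent and
uniform over the at least $D/5$ colors missing from the right. By a Chernoff
bound for these colors and for $\chi_0$, with probability $1-o(1)$ every color
class now has size $O(\log D)$, and so $P=O(D\log D)$. Condition on such an
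outcome.

\medskip\noindent\emph{Phase 2.}
While $|M-\mu|<\mu$, the adversary selects as follows.
\begin{itemize}
\item If $X>0$, some shared color has at least two vertices on one side. Select
one of them.
\item If $X=0$, take any shared color. Select its right vertex if it is a home
color of the left, and its left vertex otherwise.
\end{itemize}
After Phase~2 the order is arbitrary. In neither phase does a home color
disappear from its side. During Phase~2 at most $M<D/10$ colors are shared, so
each side has at least $D/10$ private colors.

We claim that each step of Phase~2 increases
\[
W=(M-\mu)^2+X^2+2P
\]
by at most $7$ in expectation. By symmetry, suppose that the selected vertex
$v$ is on the left. First erase its color. This lowers $M$ by one, replaces $X$
by $\max(X-1,0)$, and leaves $P$ unchanged. Let $l_c,r_c$ be the counts at this
moment. Giving $v$ the color $c$ then causes the following increases.
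\[
\begin{array}{l|ccc}
 & M & X & P\\\hline
c\text{ shared} & 1 & 1 & 0\\
c\text{ private to the right} & r_c & r_c-1 & -(r_c-1)^2\\
c\text{ private to the left} & 0 & 0 & 2l_c-1\\
c\text{ unused} & 0 & 0 & 0
\end{array}
\]
Let $M,X,P$ denote the values before the whole step, and $M',X',P'$ the values
after it. Let $Q=\frac1D\sum(r_c-1)^2$, summed over the colors private to the
right.

Since $\sum_c r_c=\Delta$, the first column sums over all colors to
$\Delta-\sum_{c\text{ shared}}(r_c-1)$, which lies in $[\Delta-X,\Delta]$. So
$|\E[M'-M]|\le(1+X)/D$. Also $\E[(M'-M)^2]\le Q+1$. As $|M-\mu|\le D/20$, we get
\begin{equation}\label{eq:M}
\E[(M'-\mu)^2]-(M-\mu)^2\le\frac{1+X}{10}+Q+1 .
\end{equation}
The second column sums to at most $\Delta-D/10$. So $\E[X'-X]\le-1/10$ if
$X>0$. Whether or not $X>0$, we have $\E[(X'-X)^2]\le Q+1$. Hence
\begin{equation}\label{eq:X}
\E[X'^2]-X^2\le-\frac X5+Q+1 .
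\end{equation}
Finally, the third column gives $\E[P'-P]\le2-Q$. Adding twice this to
\eqref{eq:M} and \eqref{eq:X} cancels $Q$ and proves the claim.

Phase~2 starts with $W=O(D\log D)$ and ends with $W\ge\mu^2$. By
Lemma~\ref{lem:stop}, its expected length is $\Omega(\Delta^2)$. For general
$n$, take $\lfloor n/(2\Delta)\rfloor$ disjoint copies of $K_{\Delta,\Delta}$,
add isolated vertices, and handle the copies one at a time.
\end{proof}

\section{Decentralized Coloring with Random Start and Priority Order}

Fix a priority order and a palette of $q$ colors. Let $\Gamma^-(v)$ be the set
of neighbors lower than $v$. Call $v$ \emph{active} if its color appears on
$\Gamma^-(v)$. All vertices above the selected vertex are unconflicted, so the
selected vertex is the highest active one. Recoloring it has the following
effects.
\begin{enumerate}
\item[(a)] Each higher neighbor of the selected vertex $v$ becomes active iff
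$v$ draws its color. This has probability $1/q$.
\item[(b)] If $\Gamma^-(v)$ has $j$ distinct colors, then $v$ stays active with
probability $j/q$.
\item[(c)] No other vertex becomes active or ceases to be active.
\end{enumerate}
Activity therefore travels upward. Its expected amount is nearly preserved when
$v$ has degree close to $q$ and few colors repeat on $\Gamma^-(v)$. Both of our
constructions use cliques to prevent such repetitions.

\subsection{Powers of Paths}

\thmline*

Here $\Gamma^-(v)$ is a clique, so a color can repeat on it only if there is an
active vertex just below $v$. Our potential counts the active vertices, with a
discount for those that are crowded from below.

Let $q=\Delta+s$. Define the \emph{load} of a vertex $x$ as
\[
\ell(x)=\sum_{y<x,\ y\text{ active}}e^{-(x-y)/k}\ \le\ \sum_{j\ge1}e^{-j/k}\ \le\ k .
\]
Let $g(z)=e^{-8z/k}$, so that $e^{-8}\le g(\ell(x))\le1$. To deal with the ends
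of the path, let $h(x)=(n-k-x)/n$ for $k<x<n-k$, and $h(x)=0$ otherwise. Set
\[
\Psi=\sum_{x\text{ active}}h(x)\,g(\ell(x)).
\]

\begin{lemma}\label{lem:line}
From any improper coloring, one step decreases $\Psi$ by at most
$(s+6)/q+\Delta/n$ in expectation.
\end{lemma}

Let us deduce Theorem~\ref{thm:line}. Since $n\ge4\Delta^2/s$, the bound in the
lemma is at most $8s/\Delta$. A proper coloring has $\Psi=0$, so
Lemma~\ref{lem:stop} applied to $-\Psi$ gives
$\E[T]\ge\frac{\Delta}{8s}\E[\Psi(\chi_0)]$. As $n\ge8k$, there are at least
$n/4$ vertices $x$ with $k<x\le n/2$, and they have $h(x)\ge3/8$. As $q\le4k$,
each is initially active with probability $1-(1-1/q)^k>1/5$. So
$\E[\Psi(\chi_0)]=\Omega(n)$. This gives the lower bound, and \eqref{eq:upper}
gives the upper bound.

\begin{proof}[Proof of Lemma~\ref{lem:line}]
Let $v$ be the selected vertex and $\ell=\ell(v)$. The terms of $\Psi$ for
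vertices below $v$ do not change, and no vertex above $v$ is active. If
$h(v)=0$, then $\Psi$ cannot decrease. So assume $k<v<n-k$. Then $v$ has $k$
lower and $k$ higher neighbors, and each of these two sets is a clique.

At most $e\ell$ lower neighbors are active, because each adds at least $1/e$ to
the load. The inactive ones have distinct colors. So $v$ stays active, with the
same load, with probability at least $(k-e\ell)/q$.

The higher neighbors are unconflicted, so their colors are distinct. For
$1\le j\le k$, with probability $1/q$ the vertex $v+j$ becomes active and no
other vertex above $v$ does. Its load is then at most $(\ell+1)e^{-j/k}$. We have
$g(z)\ge g(\ell)\bigl(1+8(\ell-z)/k\bigr)$ by convexity, and
$\sum_{j=1}^ke^{-j/k}\le k(1-1/e)$. Since $8/e>e$, it follows that
\[
\sum_{j=1}^k g\bigl((\ell+1)e^{-j/k}\bigr)
\ge g(\ell)\bigl(k+8\ell-8(\ell+1)(1-1/e)\bigr)
\ge g(\ell)\,(k+e\ell-6).
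\]
Let $R$ be the sum of $g(\ell(x))$ over the active vertices $x\ge v$ after the
step. As $g$ is decreasing, the two estimates give
\[
\E[R]\ge g(\ell)\,\frac{(k-e\ell)+(k+e\ell-6)}{q}
=g(\ell)\Bigl(1-\frac{s+6}{q}\Bigr).
\]
The sum $R$ has at most two terms, and their vertices satisfy
$h(x)\ge h(v)-k/n$. So the term $h(v)g(\ell)$ of $\Psi$ is replaced by at least
$h(v)R-2k/n$. The lemma follows because $h(v)g(\ell)\le1$.
\end{proof}

\subsection{A Funnel of Cliques}

On the path, a conflict stays alive by traveling far. With fewer vertices, we
instead deliver conflicts to cliques of size $\Delta$, where each one costs
$\Omega(\Delta)$ recolorings. The difficulty is that such a clique has room for
only one outside edge per vertex. We therefore pass the conflicts through a
short sequence of larger and larger cliques.

\thmfunnel*

\paragraph{Parameters.}
Assume $\Delta\ge2^{22}$. Define
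\[
a_0=\bigl\lceil 2^{-11}D^{1-\varepsilon/2}\bigr\rceil,\qquad
b_i=\bigl\lceil\sqrt{a_iD}\,\bigr\rceil,\qquad
a_{i+1}=\lceil4a_ib_i/D\rceil,\qquad \delta_i=a_i/D,
\]
and stop at the first index $m$ with $a_m=1$. We have $a_0\ge2$ and
$2^{-11}D^{-\varepsilon/2}\le\delta_0\le2^{-10}D^{-\varepsilon/2}$. By
induction, $\delta_i\le2^{-10}$ and $b_i\le2D\sqrt{\delta_i}\le D/16$ for
$i\le m$, and $a_{i+1}\le\lceil a_i/4\rceil\le a_i/2$ for $i<m$. Summing
geometric series gives
\begin{equation}\label{eq:loss}
\sum_{i<m}\frac1{a_i}\le1
\qquad\text{and}\qquad
\sum_{i<m}\frac{a_i+1}{b_i}\le2\sum_{i<m}\sqrt{\delta_i}\le1 .
\end{equation}
The $a_i$ in fact fall much faster. If $a_{i+1}\ge2$, then
$a_{i+1}\le8a_ib_i/D\le16a_i\sqrt{\delta_i}$. Equivalently,
$256\delta_{i+1}\le(256\delta_i)^{3/2}$. Since
$256\delta_0\le D^{-\varepsilon/2}$ and $256\delta_{m-1}\ge D^{-1}$, we get
$m\le1+\log_{3/2}(2/\varepsilon)$.

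\paragraph{The graph.}
Let $N=\lfloor n/(3D)\rfloor$. If $C$ is large enough, then $N\ge m+1$. For
$0\le i\le m$, \emph{level $i$} consists of $\lceil N/2^i\rceil$ disjoint
cliques of size $D-a_i$. There are at most $2N+m+1\le3N$ cliques, and hence at
most $n$ vertices. We add isolated vertices to reach $n$, and ignore them from
now on. Fix any priority order in which higher levels have higher priority.

In a clique of level $i$, the $b_i$ highest vertices are \emph{outlets}. The
others, of which there are at least $D/2$, are \emph{inlets}. Give each clique
of level $i<m$ a parent at level $i+1$, so that every parent has at most two
children. Join each outlet of the child to $a_i$ distinct inlets of the parent,
using the parent's inlets in cyclic order. An inlet receives at most
$\lceil2a_ib_i/(D/2)\rceil=a_{i+1}$ such edges.

A vertex of level $i$ now has $\Delta-a_i$ neighbors in its clique and at most
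$a_i$ outside it. Equality holds for the outlets of level $0$, so the maximum
degree is $\Delta$.

\paragraph{Analysis.}
Let $t_0$ be the first time at which no vertex above level $0$ is active. No
vertex of level $0$ is selected before then. Let $x_v$ be the expected number of
times that $v$ is selected from time $t_0$ on. It is finite by
\eqref{eq:upper}. For a clique $K$ above level $0$, define
\[
\inflow(K)=\sum_{v\in K}\ \sum_{u\in\Gamma^-(v)\setminus K}x_u .
\]

\begin{lemma}\label{lem:flow}
Let $K$ be a clique of level $i\ge1$, and let $v$ be its $j$th highest vertex,
where $j\le b_i$. Then
\[
x_v\ge\frac{\inflow(K)}{(a_i+j)(a_i+j+1)} .
\]
\end{lemma}

Let us deduce Theorem~\ref{thm:funnel}. Let $F_i$ be the sum of $\inflow(K)$
over the cliques of level $i$. By construction, $F_{i+1}$ is $a_i$ times the sum
of $x_v$ over the outlets of level $i$. An outlet of level $0$ has at least
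$D/2$ lower neighbors, so it is initially active with probability at least
$1-e^{-1/2}>1/3$. By (c), it then has to be selected. Thus
\[
F_1\ge Na_0b_0/3\ge ND^2\delta_0^{3/2}/3=\Omega\bigl(n\Delta^{1-\varepsilon}\bigr).
\]
For $1\le i<m$, the bounds of Lemma~\ref{lem:flow} telescope over
$j=1,\dots,b_i$ and give
\[
F_{i+1}\ge F_i\cdot\frac{a_i}{a_i+1}\cdot\frac{b_i}{a_i+b_i+1}
\ge F_i\cdot\exp\Bigl(-\frac1{a_i}-\frac{a_i+1}{b_i}\Bigr).
\]
So $F_m\ge e^{-2}F_1$ by \eqref{eq:loss}. Finally, apply Lemma~\ref{lem:flow} at
level $m$ with $j=1$. Since $a_m=1$, it gives $\E[T]\ge F_m/6$, which proves the
theorem.

\medskip
To prove Lemma~\ref{lem:flow}, we need to know that each clique deals with its
conflicts one at a time.

\begin{lemma}\label{lem:rainbow}
Let $K$ be a clique of level at least $1$. From time $t_0$ on, whenever a vertex
$v\in K$ is selected, the colors on $K\setminus\{v\}$ are distinct.
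\end{lemma}
\begin{proof}
We maintain the following invariant: $K$ contains at most one monochromatic
edge, and if it contains one, then the higher endpoint is the highest active
vertex of $K$. This implies the lemma. At time $t_0$, there is no monochromatic
edge in $K$.

Suppose a vertex outside $K$ is selected. No color in $K$ changes. If $K$
contains a monochromatic edge, then it contains an active vertex, so the
selected vertex is not on a lower level. It is therefore not a lower neighbor of
any vertex of $K$, and the active vertices of $K$ stay the same.

Suppose $v\in K$ is selected. By the invariant, the colors on $K\setminus\{v\}$
are distinct. So after the step, $K$ contains at most one monochromatic edge,
and it has the form $uv$. If it exists, then by (a) no vertex of $K$ above $v$
is active, except possibly $u$. The higher of $u$ and $v$ is active, so it is
the highest active vertex of $K$.
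\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flow}]
Write $a=a_i$. List $K$ from the top as $v_1,\dots,v_{D-a}$, and let
\[
x_j=x_{v_j},\qquad S_j=\sum_{l\ge j}x_l,\qquad
y_j=\sum_{u\in\Gamma^-(v_j)\setminus K}x_u .
\]
The vertex $v_j$ is inactive at time $t_0$ and at the end. So, from $t_0$ on,
the number of its selections equals the number of times that a lower neighbor
activates it, plus the number of its selections that leave it active. By (a),
the first of these has expectation $(S_{j+1}+y_j)/D$. There are $D-a-j$ vertices
of $K$ below $v_j$. So by (b) and Lemma~\ref{lem:rainbow}, the second has
expectation at least $x_j(D-a-j)/D$. Rearranging,
\begin{equation}\label{eq:balance}
(a+j)\,x_j\ge S_{j+1}+y_j\qquad\text{for all }1\le j\le D-a .
\end{equation}
Adding $(a+j)S_{j+1}$ to both sides gives
$(a+j)S_j\ge(a+j+1)S_{j+1}+y_j$. Iterating this yields
$(a+j+1)S_{j+1}\ge\sum_{l>j}y_l$. Outlets have $y_l=0$, so for $j\le b_i$ the
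last sum equals $\inflow(K)$. Substituting into \eqref{eq:balance} proves the
lemma.
\end{proof}

\section{Persistent Decentralized Coloring with Random Start and Adversarial Order}

\thmpersistent*

The proof for a random order in~\cite{cds} bounds the cost of each vertex by
$O(\log\Delta)$. An adversary can concentrate the cost on particular vertices,
so we bound the number of expensive vertices instead.

Call the consecutive draws of a selected vertex its \emph{turn}. A completed
turn creates no conflict. So each vertex has at most one turn, and an initially
unconflicted vertex has none. Let $S$ be the set of selected vertices. For
$v\in S$, let $\free(v)\ge1$ be the number of colors missing from $\Gamma(v)$
during its turn. Given the history, the length of the turn is geometric with
mean $D/\free(v)$. Hence
\begin{equation}\label{eq:cost}
\E[T]=\E\Bigl[\sum_{v\in S}\frac{D}{\free(v)}\Bigr].
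\end{equation}
This is at most $nD$, so we may assume that $\Delta$ is large.

For $v\in S$, let $\later(v)$ be the number of neighbors of $v$ selected after
it. For any $v$, let $z_v$ be $1/D$ times the number of edges from $\Gamma(v)$
to $V\setminus(\Gamma(v)\cup\{v\})$. Our first lemma says that an expensive
vertex has both quantities small. The second says that this is possible for
only a few vertices.

\begin{lemma}\label{lem:good}
There is a constant $C_1$ such that for each vertex $v$, with probability at
least $1-2/D$ over $\chi_0$, every execution from $\chi_0$ that selects $v$
satisfies
\[
\later(v)+z_v\le C_1\bigl(\free(v)+\log\Delta\bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:count}
In every execution and for every $k\ge0$, at most $4(3k+1)n/D$ vertices
$v\in S$ satisfy both $\deg(v)\ge D/2$ and $\later(v)+z_v\le k$.
\end{lemma}

Let us deduce Theorem~\ref{thm:persistent}. The vertices for which the event of
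Lemma~\ref{lem:good} fails contribute at most $n\cdot(2/D)\cdot D=2n$ to
\eqref{eq:cost}. Vertices of degree below $D/2$ contribute at most $2$ each. Let
$n_j$ be the number of remaining $v\in S$ with $\free(v)\le j$. By the two
lemmas, $n_j=O\bigl((j+\log\Delta)\,n/D\bigr)$ in every execution. Summing by
parts, these vertices contribute
\[
n_D+D\sum_{j=1}^{D-1}\frac{n_j}{j(j+1)}
\le n+O(n)\sum_{j=1}^{D-1}\frac{j+\log\Delta}{j(j+1)}=O(n\log\Delta).
\]
It remains to prove the lemmas.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Let $U$ be the set of these vertices. We count the walks $v,w,v'$ with
$v,v'\in U$. By the Cauchy--Schwarz inequality, their number is
\[
\sum_{w\in V}|\Gamma(w)\cap U|^2\ge\frac1n\Bigl(\frac{|U|D}{2}\Bigr)^2 .
\]
Charging each edge to its earlier endpoint shows that $U$ spans at most $k|U|$
edges. So at most $(2k+1)D|U|$ of the walks have equal or adjacent ends. Each
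$v\in U$ starts at most $z_vD\le kD$ other walks. Hence
$|U|^2D^2/(4n)\le(3k+1)D|U|$.
\end{proof}

For Lemma~\ref{lem:good}, we use a form of Talagrand's inequality.

\begin{theorem}[{\cite[Chapter~10]{mr}}]\label{thm:tal}
Let $Y\ge0$ be an integer-valued function of independent trials, not
identically zero. Suppose that changing one trial changes $Y$ by at most
$\alpha$, and that whenever $Y\ge j$ for a positive integer $j$, the outcomes of
some $\beta j$ or fewer trials certify this. Then for $0\le t\le\E[Y]$,
\[
\Pr\Bigl[\,|Y-\E[Y]|>t+60\alpha\sqrt{\beta\,\E[Y]}\,\Bigr]
\le4\exp\Bigl(-\frac{t^2}{8\alpha^2\beta\,\E[Y]}\Bigr).
\]
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We first bound $z_v$, using the sparse neighborhood argument of Molloy and
Reed~\cite[Chapter~10]{mr}. Let $d=\deg(v)$, and let $\lambda D$ be the number
of non-adjacent pairs in $\Gamma(v)$. The degrees in $\Gamma(v)$ sum to
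$d^2-2\lambda D+z_vD$, and this is at most $d\Delta$. So
\begin{equation}\label{eq:z}
z_v\le\Delta-d+2\lambda .
\end{equation}
Let $A$ be the number of colors that $\chi_0$ gives to both vertices of some
non-adjacent pair in $\Gamma(v)$. Let $A'$ be the number of these colors that
appear on an initially conflicted vertex of $\Gamma(v)$, and let $Z=A-A'$. Each
color counted by $Z$ stays on at least two neighbors of $v$ forever. Thus, if
$v$ is selected,
\begin{equation}\label{eq:slack}
\free(v)\ge D-d+Z .
\end{equation}

A union bound gives $\E[A]\le\lambda$. For a non-adjacent pair
$x,y\in\Gamma(v)$, consider the event that $x$ and $y$ get the same color and no
other vertex of $\Gamma(v)\cup\Gamma(x)\cup\Gamma(y)$ gets it. Its probability
is at least $\frac1D(1-\frac1D)^{3\Delta}\ge e^{-3}/D$. Distinct pairs for which
it occurs contribute distinct colors to $Z$. So $\E[Z]\ge e^{-3}\lambda$, and
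both $A$ and $A+A'$ have expectation in $[e^{-3}\lambda,2\lambda]$.

Theorem~\ref{thm:tal} applies to both with $\alpha=2$ and $\beta=4$. Indeed,
each color contributes at most $2$. Changing the color of a vertex can only
lower the contribution of its old color and raise that of its new one. Each
unit is certified by a pair in $\Gamma(v)$ and, for $A'$, one monochromatic
edge.

Take $t=\lambda/500$, and suppose $\lambda\ge C_0\log\Delta$ for a large
constant $C_0$. With probability at least $1-1/D$, both variables are then
within $\lambda/250$ of their means, and so $Z=2A-(A+A')\ge\lambda/30$. Hence,
whatever the value of $\lambda$, we have $\lambda\le30Z+C_0\log\Delta$ with
probability at least $1-1/D$. On this event, \eqref{eq:z} and \eqref{eq:slack}
give
\begin{equation}\label{eq:zfree}
z_v\le60\,\free(v)+2C_0\log\Delta .
\end{equation}

We now bound $\later(v)$. Let $B$ count the vertices of $\Gamma(v)$ that share
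their initial color with a neighbor outside $\Gamma(v)\cup\{v\}$. Given the
initial colors outside $\Gamma(v)$, this is a sum of independent indicators
with mean at most $z_v$. So $\E[e^B]\le e^{(e-1)z_v}$. By Markov's inequality,
$B\le2z_v+\ln D$ with probability at least $1-1/D$.

Let $u\in\Gamma(v)$ be selected after $v$. When its turn begins, $u$ is in
conflict with a neighbor $p(u)$ that has not had a turn. So $p(u)\ne v$, and
during the turn of $v$, both $u$ and $p(u)$ still hold their common initial
color. For all but at most $B$ of these vertices $u$, we have
$p(u)\in\Gamma(v)$. List $\Gamma(v)$ in order of selection, with the vertices
that are never selected at the end. During the turn of $v$, at least
$\later(v)-B$ vertices on this list share their color with a later one.
Therefore
\[
\later(v)\le\free(v)+B\le\free(v)+2z_v+\ln D .
\]
Both events that we used depend only on $\chi_0$. Together with
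\eqref{eq:zfree}, this proves the lemma.
\end{proof}

\section{Related Work}

The closest works are~\cite{iq,cds,blm}. The bound \eqref{eq:upper} is the edge
counting argument of Bhartia et al.~\cite{iq}. Chakrabarty and de
Supinski~\cite{cds} introduced the adversarial variants and the count of
monochromatic components. They also used $K_{\Delta,\Delta}$ for their lower
bound, where the cost comes from a chosen start that leaves each left vertex a
single free color. Theorem~\ref{thm:adaptive} uses the same graph differently:
throughout Phase~2, every vertex has at least $D/10$ free colors. Bertschinger
et al.~\cite{blm} identified isolated monochromatic edges as the critical case
in their analysis of the random order. Our adaptive adversary steers the process
toward that case.

Coloring with conflict detection alone was studied earlier by Motskin et
al.~\cite{msg}, among others. In the self-stabilizing model, a vertex sees the
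colors of its neighbors and moves directly to a free one. De Panafieu et
al.~\cite{pmpt} recently studied the distribution of the number of such moves
under a random order. In our notation this number is $|S|$, which is at most $n$
for any order.

That one round of random coloring leaves permanent slack at vertices with sparse
neighborhoods is due to Molloy and Reed~\cite{mr}. Elkin, Pettie and
Su~\cite{eps} used this fact in distributed coloring. Halld\'orsson et
al.~\cite{hkmt} showed that the slack also pays for the edges leaving an
almost-clique, and Lemma~\ref{lem:good} is in the same spirit. Those algorithms
choose the order in which vertices are colored. Lemma~\ref{lem:count} is what
lets us handle an arbitrary order, and it needs no decomposition of the graph.

Finally, the Moser--Tardos bound on resamplings under the Lov\'asz Local
Lemma~\cite{mt} holds for every rule that selects a violated constraint.
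Kolmogorov~\cite{kol} extended this freedom to commutative resampling
algorithms. Our examples show that for the closely related \DC{} algorithm, the
selection rule can change the cost by a factor of order $\Delta$.

\section{Conclusion and Discussion}

We determined the worst-case cost of both decentralized coloring algorithms from
a random start under an adversarial order. For large $\Delta$, the results are as
follows.
\begin{itemize}
\item \DC{} needs $\Theta(n\Delta)$ expected recolorings in the worst case, for
every $n\ge2\Delta$.
\item A fixed priority order attains this once $n$ exceeds a constant times
$\Delta\log\log\Delta$. For even $\Delta$ and $n\ge4\Delta^2$, it does so on a
power of a path.
\item \PDC{} needs $O(n\log\Delta)$ expected recolorings on every graph, and
disjoint cliques show that this is tight.
\end{itemize}

It was asked in~\cite{cds} whether persistence is always the more expensive
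choice. Under a priority order it is not: by Theorems~\ref{thm:line}
and~\ref{thm:persistent}, it can save a factor of $\Omega(\Delta/\log\Delta)$ on
the same graph with the same priorities and a random start. We do not address
that question for a random order.

Besides Conjecture~\ref{conj}, it would be interesting to know which graphs are
vulnerable to an adaptive adversary. Cliques are not, while complete bipartite
graphs are. Can an adversary force $\Omega(n\Delta)$ expected recolorings from a
random start on every triangle-free $\Delta$-regular graph?

\begin{thebibliography}{10}

\bibitem{blm}
D.~Bertschinger, J.~Lengler, A.~Martinsson, R.~Meier, A.~Steger, M.~Truji\'c,
and E.~Welzl.
\newblock An optimal decentralized $(\Delta+1)$-coloring algorithm.
\newblock In {\em Proc., European Symposium on Algorithms (ESA)}, 2020.
arXiv:2002.05121.

\bibitem{iq}
A.~Bhartia, D.~Chakrabarty, K.~Chintalapudi, L.~Qiu, B.~Radunovic, and
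R.~Ramjee.
\newblock IQ-hopping: Distributed oblivious channel selection for wireless
networks.
\newblock In {\em Proc., ACM MOBIHOC}, pages 81--90, 2016.

\bibitem{cds}
D.~Chakrabarty and P.~de~Supinski.
\newblock On a decentralized $(\Delta+1)$-graph coloring algorithm.
\newblock In {\em Proc., Symposium on Simplicity in Algorithms (SOSA)}, 2020.
arXiv:1910.13900.

\bibitem{pmpt}
\'E.~de~Panafieu, F.~Mathieu, M.~Potop-Butucaru, and S.~Tixeuil.
\newblock The exact stabilization time of self-stabilizing coloring: Mean,
variance, and distribution.
\newblock arXiv:2611.17989, 2026.

\bibitem{eps}
M.~Elkin, S.~Pettie, and H.-H. Su.
\newblock $(2\Delta-1)$-edge-coloring is much easier than maximal matching in
the distributed setting.
\newblock In {\em Proc., ACM-SIAM Symposium on Discrete Algorithms (SODA)}, 2015.

\bibitem{hkmt}
M.~M. Halld\'orsson, F.~Kuhn, Y.~Maus, and T.~Tonoyan.
\newblock Efficient randomized distributed coloring in CONGEST.
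\newblock In {\em Proc., ACM Symposium on Theory of Computing (STOC)}, 2021.
arXiv:2012.14169.

\bibitem{kol}
V.~Kolmogorov.
\newblock Commutativity in the algorithmic Lov\'asz local lemma.
\newblock {\em SIAM Journal on Computing}, 47(6), 2018. arXiv:1506.08547.

\bibitem{mr}
M.~Molloy and B.~Reed.
\newblock {\em Graph Colouring and the Probabilistic Method}.
\newblock Springer, 2002.

\bibitem{mt}
R.~A. Moser and G.~Tardos.
\newblock A constructive proof of the general Lov\'asz local lemma.
\newblock {\em Journal of the ACM}, 57(2):11, 2010.

\bibitem{msg}
A.~Motskin, T.~Roughgarden, P.~Skraba, and L.~Guibas.
\newblock Lightweight coloring and desynchronization for networks.
\newblock In {\em Proc., IEEE INFOCOM}, pages 2383--2391, 2009.

\end{thebibliography}

\end{document}
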